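# On the Undecidability of the Computational Power of Cascade-Correlation Networks for Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Elman-style networks can simulate every frontier-to-root tree automaton, whereas cascade-correlation networks can simulate only some. We ask which ones. For sequences the answer is given by a simple effective criterion. We prove that for binary trees no such criterion exists: it is undecidable whether a given tree automaton can be simulated by a cascade-correlation network. This holds for step units and for the usual sigmoids, with arbitrary real weights and any number of hidden units. Moreover, when a simulation exists, the number of hidden units it needs is not bounded by any computable function of the automaton. Both results come from a limitation which has no counterpart for sequences, and which already excludes a two-state automaton.*

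**Keywords**—Neural networks for structures, Cascade-correlation, Tree automata, Undecidability, Computational theory.

## 1. INTRODUCTION

Cascade-correlation builds a network one hidden unit at a time (Fahlman & Lebiere, 1990). In its versions for sequences (Fahlman, 1991) and for structures (Sperduti et al., 1996), a unit may feed itself and later units, but never an earlier one. This restriction has a price: some finite state automata cannot be simulated (Giles et al., 1995; Kremer, 1996). Sperduti (1997) deduced that some frontier-to-root tree automata (FRA) cannot be simulated either, while Elman-style networks simulate all of them. He proposed using such results to choose the simplest architecture adequate for a task. To do so, one must know *which* automata a cascade can simulate.

For sequences this is now well understood. Knorozova and Ronca (2024a) proved that the regular languages recognized by cascades with positive recurrent weights are exactly the star-free ones, a decidable class. For trees, Hammer et al. (2005) proved universal approximation by cascades with multiplicative units, allowing errors on a set of small probability. To our knowledge, the class of FRA which can be simulated on all inputs has remained undetermined. Related questions on products of tree automata are surveyed by Bojańczyk and Michalewski (2017).

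In this paper we show that this class is undecidable, already for valence two. We also show that the size of the smallest simulating network has no computable bound, although an Elman-style network needs only one hidden unit per transition.

Three earlier ideas enter the proof. Knorozova and Ronca (2024b) showed that a tanh unit with positive recurrent weight reduces to three states when some input can be repeated freely. We extend this observation in Lemma 3.2. Naor and Stockmeyer (1995) used machine computations written on grids to show that local solvability of labelling problems is undecidable. Finally, Pawlowski (2026), in proving unification undecidable for the modal logic K, used quasi-kernels to expose with a single bit a difference between a node and its descendants. We use them for the same purpose. The main new ingredient is a family of automata which forces a network with unknown real weights to exploit such differences.

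Section 2 recalls tree automata and domino systems, and Section 3 introduces the networks. Sequences and trees are compared in Section 4. The automata of the reduction are defined in Section 5. Undecidability is proved in Section 6, and network size is treated in Section 7. Section 8 concludes.

## 2. PRELIMINARIES

We consider finite ordered trees over a finite alphabet whose labels have rank 0, 1 or 2. A FRA $A$ has a finite set of states $Q$, a set of final states, and a function $f_a:Q^m\to Q$ for each label $a$ of rank $m$. It evaluates a tree from the leaves upwards. The set of trees whose root receives a final state is $T(A)$.

A *domino system* $\mathcal D$ consists of a finite set of tiles, two distinct tiles $\tau_0$ (the *origin*) and $\bot$ (the *blank*), and two relations $H,V$ on tiles. The pair $(\bot,\tau)$ belongs to $H$, and to $V$, exactly when $\tau=\bot$. A *tiling* is a map $\pi$ from $\mathbb N^2$ to tiles such that
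$$\pi(0,0)=\tau_0,\qquad (\pi(i,j),\pi(i+1,j))\in H,\qquad (\pi(i,j),\pi(i,j+1))\in V .$$
It is *finite* if all but finitely many entries are blank. By König's lemma, if there is no tiling, then some triangle $i+j\le n$ cannot be tiled.

The following is a variant of the standard encoding of computations by tiles.

**LEMMA 2.1.** *From a Turing machine $M$ one can compute a domino system which has a finite tiling if $M$ accepts the empty input, and no tiling if $M$ rejects it.*

*Proof.* Assume that $M$ is deterministic, starts in a non-halting state, and never leaves its one-way infinite tape. Write a configuration as a word in which the scanned symbol also carries the state. Put $\vdash$ before it and, if the tape is cut to finite length, $\dashv$ after it.

A non-blank tile consists of three consecutive symbols $\alpha\beta\gamma$, with $\beta$ not an end marker, and two flags, *first* and *last*. The origin shows the beginning of the initial configuration, and is first but not last. In a first tile, $\gamma$ is the empty tape symbol or $\dashv$.

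To the right of a tile we require $\bot$ if $\gamma={\dashv}$, and otherwise a tile $\beta\gamma\gamma'$ with the same flags. Above a last tile we require $\bot$. Above any other non-blank tile we require a non-first tile with the same end markers, whose centre is the symbol replacing $\beta$ after one step. We omit the tiles whose centre carries the rejecting state, those whose centre carries a state while $\gamma={\dashv}$, and the last tiles whose centre carries a non-accepting state.

The rows of a tiling then spell successive configurations of $M$, and they can end only with an accepting one. Hence a rejecting machine admits no tiling. An accepting computation on a sufficiently long finite tape gives a finite tiling. □

We also use the classical fact that accepting and rejecting machines are *recursively inseparable*: no algorithm halts on every $M$, answers yes when $M$ rejects the empty input, and answers no when $M$ accepts it (Rogers, 1967).

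## 3. CASCADE-CORRELATION NETWORKS FOR STRUCTURES

### 3.1. The Model

A network has hidden units $1,\dots,k$. At a node $x$ with label $a$ and children $x_1,\dots,x_m$, unit $j$ outputs
$$o_j(x)=\sigma\Big(\sum_{r=1}^{m} w_{j,r}\,o_j(x_r)+\beta_j\big(a,\,o_{<j}(x),\,o_{<j}(x_1),\dots,o_{<j}(x_m)\big)\Big).\tag{1}$$
Here $o_{<j}$ lists the outputs of the earlier units, and $\beta_j$ is a weighted sum of these outputs and of a one-hot code of the label. This is the architecture studied by Sperduti (1997). All weights are arbitrary reals. The *hidden vector* $o(t)$ of a tree $t$ lists the outputs at its root. An output unit applies $\sigma$ to an affine function of $o(t)$.

The activation $\sigma$ is either the step function, with values 0 and 1, or a *sigmoid*. By a sigmoid we mean a bounded $C^3$ function with $\sigma'>0$ and negative Schwarzian derivative
$$S\sigma=\sigma'''/\sigma'-\tfrac32(\sigma''/\sigma')^2 .$$
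The logistic function, tanh, arctan and erf qualify. Their Schwarzian derivatives at $u$ are $-1/2$, $-2$, $-2/(1+u^2)^2$ and $-2-2u^2$, respectively.

A network *simulates* $A$ if there are $\theta_0<\theta_1$ such that its output is at least $\theta_1$ on $T(A)$ and at most $\theta_0$ on all other trees. The gap may be arbitrarily small, and arithmetic is exact. No assumption is made about how the states of $A$ are represented.

### 3.2. Realizable Features

A *feature* assigns to each node an element of a finite set, depending only on the subtree at that node. It is *realizable* if some step network contains, for each value, a hidden unit which is the indicator of that value. The label is a realizable feature.

**LEMMA 3.1.**

*(a) Any function of realizable features of a node and of its children is realizable.*

*(b) Fix $s\in\{1,2\}$. Suppose that a realizable feature assigns a gate to every node. The gate may be the constant 0 or 1; at a unary node it may also copy the child; at a binary node it may also be **and**, **or**, or a copy of child $s$. Then the bit obtained by evaluating these gates is realizable.*

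*(c) If membership in $T(A)$ is realizable, then $A$ can be simulated with the step function and with every sigmoid.*

*Proof.* For (a), concatenate the given networks and add units computing a disjunctive normal form.

For (b), add a unit with $w_{j,s}=2$ and $w_{j,3-s}=1$, and let the indicators of the gate set its threshold. Use $1/2$ for **or** and unary copy, $3/2$ for a copy of child $s$, $5/2$ for **and**, and $7/2$ and $-1/2$ for the constants.

For (c), a step network has finitely many net inputs. After a shift of thresholds, they all have modulus at least some $\gamma>0$. Rescale the sigmoid to have limits 0 and 1. This is absorbed by the weights, since the label determines the number of children. Choose $\varepsilon<1/2$ so that errors of at most $\varepsilon$ in the inputs of a unit change its net input by less than $\gamma/2$. Then choose a gain so large that net inputs of modulus at least $\gamma/2$ give outputs within $\varepsilon$ of the correct bit. By induction on nodes and units, all errors remain at most $\varepsilon$. □

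### 3.3. Behaviour on Long Chains

**LEMMA 3.2.** *Let $u$ be a nonempty word of even length over the unary labels, and let $U$ be the map it induces on hidden vectors. Then $\Phi(z)=\lim_n U^n(z)$ exists for every $z$, and:*

*(i) if $z_{<j}=z'_{<j}$ and $z_j\le z'_j$, then $\Phi_j(z)\le\Phi_j(z')$;*

*(ii) for fixed $z_{<j}$, $\Phi_j$ takes at most three values, and if it takes three, the middle one arises from a single value of $z_j$;*

*(iii) $\Phi$ takes at most $3^k$ values.*

*Proof.* We use induction on $j$. The $j$th coordinate of $U^n(z)$ satisfies $\xi_{n+1}=h_n(\xi_n)$, where $h_n$ is a composition of $|u|$ maps $\xi\mapsto\sigma(w_{j,1}\xi+c)$. The constants $c$ depend only on the earlier coordinates of $U^n(z)$. As $|u|$ is even, $h_n$ is nondecreasing. This gives (i), once convergence is known.

For step units the earlier coordinates are eventually constant. Thus $h_n$ is eventually a fixed nondecreasing map of $\{0,1\}$, and all claims follow.

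For a sigmoid, $h_n$ and $h_n'$ converge uniformly on bounded sets to $h$ and $h'$, where $h$ has the same form and is determined by $\Phi_{<j}(z)$. The case $w_{j,1}=0$ is immediate. Otherwise $h'>0$, and $Sh<0$ by the rule $S(f\circ g)=((Sf)\circ g)(g')^2+Sg$. The identity
$$\big((h')^{-1/2}\big)''=-\tfrac12 (h')^{-1/2}\,Sh$$
shows that $(h')^{-1/2}$ is strictly convex. So $h'=1$ at no more than two points, and if there are two, then $h'>1$ between them. By Rolle's theorem, $h$ has at most three fixed points, and if it has three, then $h'>1$ at the middle one.

Suppose that the bounded sequence $\xi_n$ does not converge. Choose $c$ strictly between its lower and upper limits, with $h(c)\ne c$. If $h(c)>c$, then for large $n$ the inequality $\xi_n\ge c$ implies $\xi_{n+1}\ge h_n(c)>c$, a contradiction. The other case is symmetric. Hence $\xi_n$ converges to a fixed point of $h$, which gives the bounds in (ii) and (iii).

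If two orbits converge to the middle fixed point, their distance is eventually nondecreasing and tends to zero. They therefore meet. Since each $h_n$ is injective, they coincide from the start. □

Call a unary label $e$ *repeatable* if replacing an occurrence of $e$ by $ee$ never affects membership in $T(A)$. A *limit tree* may contain an additional unary label $\bar e$. The automaton treats $\bar e$ as $e$, while the network applies the map $\Phi$ associated with $u=ee$.

**LEMMA 3.3.** *If a network simulates $A$ and $e$ is repeatable, then an accepted and a rejected limit tree have different hidden vectors.*

*Proof.* We show by induction that the hidden vector of a limit tree can be approximated by replacing each $\bar e$ with a nonempty chain of $e$'s. At ordinary nodes this follows by continuity. For $\bar e(t)$, first choose $n$ with $U^n(o(t))$ close to $\Phi(o(t))$, and then approximate $o(t)$ closely enough. For step units the same induction gives exact equality. The bounds $\theta_0,\theta_1$ on the output therefore hold for limit trees as well. □

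## 4. FROM SEQUENCES TO TREES

For sequences, periodic behaviour is the only obstacle to simulation. The next theorem combines the arguments of Kremer (1996) and Knorozova and Ronca (2024a), and is included for comparison.

**THEOREM 4.1.** *Let $A$ be a minimal FRA whose labels have rank at most 1. It can be simulated if and only if, for every state $q$ and every word $u$ of even length, the sequence of states $q,qu,qu^2,\dots$ is eventually constant. This condition is decidable.*

*Proof.* Suppose that two distinct states occur infinitely often in the sequence, and let the word $v$ distinguish them. By Lemma 3.2, the output after reaching $q$ and reading $u^nv$ converges. So the network does not simulate $A$.

Conversely, the condition says that the automaton reading two labels at a time has no nontrivial group in its transition monoid. By Krohn and Rhodes (1965), it is a homomorphic image of a subautomaton of a cascade of two-state automata, in which every input acts as the identity or as a constant. One unit with a negative self-connection realizes the parity of the height. Lemma 3.1(b) then realizes each two-state component, updating it at even heights and copying it at odd ones. Parts (a) and (c) of that lemma complete the simulation.

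Finally, the finitely many maps induced by words of even length can be listed. □

On trees a second obstacle appears. The *multiplexer* has states 0 and 1, with 1 final. It has leaves 0 and 1, a unary label $e$ and binary labels $m_1,m_2$, with $f_e(q)=q$ and $f_{m_s}(q_1,q_2)=q_s$. Along any path it acts as the identity or as a constant, so it has no periodic behaviour.

**THEOREM 4.2.** *No cascade-correlation network simulates the multiplexer.*

*Proof.* Let $t^0,t^1$ be limit trees with states 0 and 1 which agree on the first $j-1$ units. For $j=1$ take the leaves. Assume $|w_{j,1}|\ge|w_{j,2}|$, the other case being symmetric.

The four trees $\bar e(m_2(t^p,t^q))$ have state $q$ and agree on the first $j-1$ units. At $m_2$, the net input of unit $j$ is a constant plus $pa+qb$, with $|a|\ge|b|$. The trees can therefore be listed in monotone order of net input, with $q$ alternating. By Lemma 3.2, unit $j$ at the root is monotone along this list and takes at most three values. So two consecutive trees, which have different states, agree on the first $j$ units. At $j=k$ this contradicts Lemma 3.3. □

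Thus a unit cannot select the child to which it gives the smaller weight. We now restrict the inputs of the multiplexer, so that whether this obstacle can be avoided depends on a domino system.

## 5. TREE AUTOMATA FOR DOMINO SYSTEMS

Fix a domino system $\mathcal D$. We use the trees generated by the grammar
$$
\begin{aligned}
B&\to 0\mid 1\mid \mathrm{read}(C),\\
C&\to \mathrm{nil}\mid e(C)\mid c_{\tau,p,s}(K,K),\\
K&\to \mathrm{half}\big(\mathrm{in}(\mathrm{mute}(B),B),\ \mathrm{nb}(\mathrm{fw}(C,C),\mathrm{bw}(C,C))\big).
\end{aligned}
$$
A node labelled $c_{\tau,p,s}$ is a *cell*, with tile $\tau$, *parity* $p\in\{0,1\}^2$ and *hand* $s\in\{1,2\}$. Its child $s$ is its *main half*, and the other child is its *side half*. In a half, the $B$-tree below mute is the *dummy* and the other $B$-tree is the *input*. The four $C$-trees are the *slots* $E,N,S,W$, from left to right.

For a cell $x$ and a direction $d$, let $xd$ be the cell at the top of slot $d$ of the main half of $x$, skipping any $e$'s. It is undefined if nil is found there. We extend this notation to words of directions, and put
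$$r_1=ENSW,\qquad r_2=SWNE,\qquad R=r_1r_2 .$$
In the plane grid, the walk $R$ is at its starting point after 0, 4 and 8 steps. At all other times its position modulo 2 differs from the starting one.

Some $B$-trees will be given a *value*, 0 or 1, by induction. Consider a $C$-tree all of whose $B$-subtrees have values. Any set of *marked* cells defines a Boolean evaluation of it:

- nil gives 0, and $e$ copies its child;
- a half gives the **or** of its four slots and of the value of its input;
- a cell gives the **or** of its halves if it is marked, and their **and** otherwise.

Let lo be the evaluation with no cell marked, and hi the one with all cells marked. Every evaluation lies between these two.

A cell $y$ is *tidy* if both of the following hold:

- for every word $q$ of at most 18 directions, $yq$ exists and its side half has $\mathrm{lo}=1$;
- the tiles of $(y,yE)$ and $(yN,yNE)$ are related by $H$, and those of $(y,yN)$ and $(yE,yEN)$ by $V$.

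The *core* of a cell $x$ consists of the cells $xq$, with $q\in\{E,N\}^*$, such that all cells from $x$ to $xq$ inclusive have non-blank tiles.

A cell $x$ is *positive* if it satisfies one of these conditions:

**(P1)** $\mathrm{lo}(x)=1$.

**(P2)** The tile of $x$ is $\tau_0$, and every cell of its core is tidy and has the same hand as $x$.

It is *negative* if it satisfies one of these:

**(N1)** $\mathrm{hi}(x)=0$.

**(N2)** The cells $x=x_0,x_1,\dots,x_8$ along $R$ exist. The side halves of $x_0,x_4,x_8$ have $\mathrm{hi}=0$, and the other six cells differ from $x$ in parity. For $i<8$, in the main half of $x_i$ the input has value 0, and the three slots not leading to $x_{i+1}$ have $\mathrm{hi}=0$.

The side half of a positive cell has $\mathrm{lo}=1$, and that of a negative cell has $\mathrm{hi}=0$. So no cell is both. A $C$-tree is called positive or negative if its top cell is.

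The leaves 0 and 1 have their own values. The tree $\mathrm{read}(t)$ has value 1 if $t$ is positive, and value 0 if $t$ is negative. It has no value otherwise, in particular when a $B$-subtree of $t$ has none. Let $A_{\mathcal D}$ accept the $B$-trees of value 1.

Such a FRA can be computed from $\mathcal D$. Indeed, the condition on the core in (P2), for hand $s$, is given by the recursion
$$G_s(y)\iff y\text{ is blank, or }\big(y\text{ is tidy, has hand }s,\text{ and }G_s(yE)\wedge G_s(yN)\big).\tag{2}$$
It therefore suffices to record the labels, values, lo, hi, $G_1$ and $G_2$ down to a fixed depth, ignoring $e$'s, and to add an error state. Note that $e$ is repeatable.

Like the multiplexer, $A_{\mathcal D}$ asks for one child of a node, namely the side half. We shall see that this child can be recovered with **and** and **or** gates if a few cells are suitably marked. Suitable cells can be found wherever the tree fails to be the unfolding of a grid.

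## 6. COMPUTATIONAL POWER OF CASCADE-CORRELATION NETWORKS

**THEOREM 6.1.** *For the step function and for every sigmoid, it is undecidable whether a given FRA of valence two can be simulated by a cascade-correlation network.*

By Lemma 2.1 and recursive inseparability, this follows from the next two theorems.

### 6.1. Systems Without Tilings

**THEOREM 6.2.** *If $\mathcal D$ has no tiling, then $A_{\mathcal D}$ can be simulated with the step function and with every sigmoid.*

*Proof.* Choose $n$ such that the triangle $i+j\le n$ cannot be tiled. For cells $x,y$, write $x\equiv_\ell y$ if, for every word $q$ of length at most $\ell$, the cells $xq$ and $yq$ are both undefined or have the same label. This implies $xq\equiv_{\ell-|q|}yq$ when these cells exist.

The *colour* of a cell is its class under $\equiv_{n+4}$. There are finitely many colours, and we order them arbitrarily. A cell $x$ is a *defect* if $xR$ exists and $x,xr_1,xR$ do not all have the same colour.

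*Step 1: if $x$ satisfies (P2), then $y$ or $yEN$ is a defect for some $y$ in its core.*

Suppose not. Let $y$ be in the core, and put $z=yEN$. Then
$$yNE\equiv_{n+2}yr_1NE=zr_2\equiv_n zr_1r_2\equiv_{n+4}z=yEN .\tag{3}$$
For $p\in\{E,N\}^*$, let $\pi(p)$ be the tile of $xp$ if $xp$ is in the core, and $\bot$ otherwise. We claim that $\pi(pENq)=\pi(pNEq)$ whenever $|q|\le n$.

If $y=xp$ is not in the core, both sides are blank. If it is, then $yEN$ and $yNE$ have the same tile, by (3). When $yE$ or $yN$ is blank, this tile is blank by tidiness, and again both sides are blank. In the remaining case the claim follows directly from (3).

Thus, for $|p|\le n$, the tile $\pi(p)$ depends only on the numbers of $E$'s and $N$'s in $p$. By tidiness, $\pi$ respects $H$ and $V$. It tiles the triangle, a contradiction.

*Step 2: choosing the marks.*

Draw an arc from a defect $x$ to a defect $xq$ whenever $|q|\le8$ and their colours differ. We construct a quasi-kernel of this graph (Chvátal & Lovász, 1974), treating one colour at a time as in Erdős and Soukup (2009) and Pawlowski (2026).

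First go through the colours in increasing order, and *select* each defect which has no arc to a defect selected earlier. Any arc between selected defects then leads to a higher colour. Next go through the colours in decreasing order, and *mark* each selected defect which has no arc to a defect marked earlier. We obtain:

**(M1)** no arc joins two marked cells;

**(M2)** every defect reaches a marked cell by at most two arcs.

*Step 3: with these marks, positive cells evaluate to 1 and negative cells to 0.*

This is clear for (P1) and (N1).

Let $x$ satisfy (P2). By Step 1 and (M2), some cell $yq$ is marked, with $y$ in the core and $|q|\le2+8+8=18$. By tidiness, the side halves of all cells from $x$ to $yq$ evaluate to 1. The marked cell therefore evaluates to 1. Going upwards, each cell on this path has both halves equal to 1, and so $x$ evaluates to 1.

Let $x$ satisfy (N2), and suppose that it evaluates to 1. Its side half gives 0, so $x$ is marked. For $i\notin\{0,4,8\}$ the colour of $x_i$ differs from that of $x$, so $x_i$ is unmarked by (M1). For $i<8$, the main half of $x_i$ evaluates as $x_{i+1}$. By induction, all the $x_i$ evaluate to 1, and $x_4$ and $x_8$ are marked. By (M1) they have the colour of $x$. But then $x$ is not a defect, a contradiction.

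*Step 4: the network.*

Conformity to the grammar is a conjunction of local conditions, so it is realizable by Lemma 3.1. We may therefore restrict attention to well-formed trees.

If a feature of cells is realizable, so is the feature which gives its value on $xd$ at the cell $x$. To see this, carry it through the $e$'s with copy gates, and then apply Lemma 3.1(a) a fixed number of times. Hence colours, defects and each of the finitely many rounds of Step 2 are realizable.

Define a bit $\kappa$ by Lemma 3.1(b). The leaves 0 and 1 give their values, nil and mute give 0, and $e$ and read copy their child. Unmarked cells compute **and**, and all other binary nodes compute **or**. By Step 3 and induction, $\kappa$ equals the value of every $B$-tree which has one.

It remains to detect trees without a value. Compute lo and hi by Lemma 3.1(b), using the already realized bit $\kappa$ as a constant gate at the root of each $B$-tree. Tidiness, (P1), (N1) and (N2) can then be tested by looking a bounded number of cells down. To compute $G_s$ as in (2), use:

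- the constant 1 at blank cells and at nodes labelled in or bw;
- a copy of child $s$ at tidy non-blank cells of hand $s$, and the constant 0 at other non-blank cells;
- **and** at half, nb and fw, a copy at $e$, and any constant elsewhere.

This gives a test for (P2). Finally, check that the child of every read node passes the test for being positive or negative.

These tests are correct at any read node below which all $B$-trees have values. Thus they all succeed if the whole tree has a value. Otherwise they fail at a lowest read node without a value. Membership in $T(A_{\mathcal D})$ is therefore realizable, and Lemma 3.1(c) applies. □

### 6.2. Systems With a Finite Tiling

**THEOREM 6.3.** *If $\mathcal D$ has a finite tiling, then no cascade-correlation network simulates $A_{\mathcal D}$.*

*Proof.* Fix any network with $k$ hidden units. Call a well-formed limit tree *padded* if it contains no $e$ and has exactly one $\bar e$ directly above each cell and each nil. A *$j$-pair* consists of padded $B$-trees $t^0,t^1$, of values 0 and 1, on which the first $j$ units have the same outputs. The two leaves form a 0-pair. By Lemma 3.3, it suffices to find a $k$-pair.

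So let $t^0,t^1$ be a $(j-1)$-pair, and suppose that no $j$-pair exists. In particular $o_j(t^0)\ne o_j(t^1)$. Choose $s$ such that
$$a=w_{j,s},\qquad b=w_{j,3-s}\qquad\text{satisfy}\qquad |a|\ge|b| .$$

Let $\pi$ be a finite tiling. Choose an even $m$ such that all its non-blank entries have coordinates below $m-1$. Regard $\{0,\dots,m-1\}^2$ as a torus, with $E=-W=(1,0)$ and $N=-S=(0,1)$.

A *filling* of a half specifies an input, $t^0$ or $t^1$, and four padded $C$-trees for the slots. For a vertex $v$ of the torus, let $[\rho,\rho']_v$ consist of $\bar e$ above a cell with tile $\pi(v)$, parity $v\bmod2$ and hand $s$. Its main half is filled by $\rho$, its side half by $\rho'$, and both dummies are $t^0$.

*Step 1: a stationary background.*

Consider a family of trees $X_v$, initially all equal to $\bar e(\mathrm{nil})$. Let $\rho_v$ be the filling with input $t^0$ and with the current $X_{v+d}$ in slot $d$. An *update* at $v$ replaces $X_v$ by $[\rho_v,\rho_v]_v$. All trees so obtained have $\mathrm{hi}=0$. The family is *$i$-stable* if no update changes the outputs of the first $i$ units. This property persists under further updates.

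We show that an $(i-1)$-stable family can be made $i$-stable. As the earlier units are fixed, an update replaces $\xi_v=o_i(X_v)$ by $g_v(\xi)$, where $g_v$ is a fixed function of the four neighbouring values.

Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the signs of $w_{i,1}$, $w_{i,2}$ and $w_{i,1}+w_{i,2}$, counting zero as positive. The slots $E,N,S,W$ are reached from the root of a half by the child sequences 211, 212, 221, 222, and the two halves are equal. So $g_v$ is monotone with sign $\epsilon_2\epsilon_3$ in both horizontal neighbours, and with sign $\epsilon_1\epsilon_3$ in both vertical ones. For $v=(v',v'')$, multiply $\xi_v$ by $(\epsilon_2\epsilon_3)^{v'}(\epsilon_1\epsilon_3)^{v''}$. This is well defined because $m$ is even. In the new coordinates every $g_v$ is nondecreasing.

We now use a standard argument for monotone networks. Perform updates which increase a coordinate, for as long as possible. This process ends by Lemma 3.2(iii), and then $g(\xi)\le\xi$. Next perform updates which decrease a coordinate. These preserve $g(\xi)\le\xi$ by monotonicity, so they end with $g(\xi)=\xi$.

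Apply this procedure until the family is $(j-1)$-stable.

*Step 2: unit $j$ can be confined to two values.*

A *$v$-tree* is a padded $C$-tree whose $B$-subtrees have values, and which agrees with $X_v$ on the first $j-1$ units. From now on, every filling used at $v$ has a $(v+d)$-tree in slot $d$. At the new nodes of $[\rho,\rho']_v$, the first $j-1$ units then depend neither on the fillings nor on whether a dummy is $t^0$ or $t^1$. Hence $[\rho,\rho']_v$ is a $v$-tree, and
$$o_j\big([\rho,\rho']_v\big)=\varphi_v\big(a\,\mu_v(\rho)+b\,\mu_v(\rho')\big).\tag{4}$$
Here $\mu_v(\rho)$ is the output of unit $j$ on a half filled by $\rho$. By Lemma 3.2, $\varphi_v$ is nondecreasing and has at most three values.

The tree $[\rho_v,\rho_v]_v$ is negative, and it becomes positive if both inputs are changed to $t^1$. If $w_{j,1}=0$, placing read above these two trees would give a $j$-pair. So $w_{j,1}\ne0$.

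Suppose that the case of three values in Lemma 3.2(ii) occurs at $v$, so that $\sigma$ is a sigmoid. The dummy of the left half is reached from the cell by the child sequence 1111. Replacing it by $t^1$ therefore changes the output of unit $j$ at the cell strictly, in a direction which does not depend on the fillings. Make this replacement whenever (4) would give the middle value. By Lemma 3.2(ii), the result is an extreme value, and it is always the same one.

Henceforth $[\rho,\rho']_v$ denotes the tree corrected in this way. Dummies do not affect positivity or negativity, and (4) now holds with a nondecreasing $\varphi_v$ having at most two values. Apply Step 1 once more, with the corrected trees, to make the family $j$-stable.

Call $[\rho,\rho']_v$ *off* if it agrees with $X_v$ on unit $j$, and *on* otherwise. Two such trees at $v$ which are both on, or both off, agree on the first $j$ units. They cannot be one positive and one negative, since placing read above them would give a $j$-pair. Now $[\rho_v,\rho_v]_v$ is negative and off. Let $P_v$ be the tree obtained from the same fillings with both inputs $t^1$. It is positive, hence on. Therefore, among the trees $[\rho,\rho']_v$,
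$$\text{every positive tree is on, and every negative tree is off.}\tag{5}$$

*Step 3: a side half alone can fail to switch the unit on.*

Let $\rho_v^d$ be $\rho_v$ with $P_{v+d}$ in slot $d$. A half with this filling has $\mathrm{lo}=1$. Fix $v$, put $\delta_d=\mu_v(\rho_v^d)-\mu_v(\rho_v)$, and let $d(v)$ minimize $|\delta_d|$. We claim that
$$[\rho_v,\rho_v^{d(v)}]_v\ \text{ is off.}\tag{6}$$

Let $\Delta$ denote the argument of $\varphi_v$ in (4), minus its value for $[\rho_v,\rho_v]_v$. Since $\varphi_v$ is monotone and two-valued, there are a sign $\eta$ and an upward closed set $I$ of positive reals such that a tree is on exactly when $\eta\Delta\in I$.

The tree $[\rho_v^d,\rho_v^d]_v$ satisfies (P1), so it is on, and $\eta(a+b)\delta_d>0$. As $|a|\ge|b|$, it follows that $\eta a\delta_d=|a||\delta_d|$. If (6) fails, then for every $d$
$$\eta a\delta_d=|a||\delta_d|\ \ge\ |b||\delta_{d(v)}|\ \ge\ \eta b\delta_{d(v)}\in I .$$
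Thus $[\rho_v^d,\rho_v]_v$ is on for every $d$.

Write $R=d_0\cdots d_7$ and put $d_8=E$. Let $v_0=v$ and $v_{i+1}=v_i+d_i$, so that $v_4=v_8=v$. Starting from $Z_9=P_{v_9}$, define for $i=8,\dots,0$
$$Z_i=\begin{cases}[\lambda_i,\rho_{v_i}]_{v_i}&\text{if }i\in\{0,4,8\},\\[2pt] [\lambda_i,\rho_{v_i}^{d_i}]_{v_i}&\text{otherwise,}\end{cases}$$
where $\lambda_i$ is $\rho_{v_i}$ with $Z_{i+1}$ in slot $d_i$. If $Z_{i+1}$ is on, the first $j$ units cannot distinguish $\lambda_i$ from $\rho_{v_i}^{d_i}$, and so $Z_i$ is on in both cases. Hence $Z_0$ is on. But $Z_0$ satisfies (N2), contrary to (5). This proves (6).

*Step 4: a positive tree which is off.*

Define
$$Y_{v,0}=[\rho_v,\rho_v]_v,\qquad Y_{v,n+1}=[\lambda_{v,n},\rho_v^{d(v)}]_v ,$$
where $\lambda_{v,n}$ has input $t^0$ and has $Y_{v+d,n}$ in slot $d$. If all the $Y_{v,n}$ are off, the first $j$ units cannot distinguish $\lambda_{v,n}$ from $\rho_v$. By (6) and induction, all these trees are off.

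On the other hand, the main halves of $Y_{(0,0),n}$ unfold the tiled torus, and every cell reached by fewer than $n$ directions has a side half with $\mathrm{lo}=1$. Paths in the core do not wrap around the torus, and they have length less than $2m$. So $Y_{(0,0),n}$ satisfies (P2) for $n=2m+19$. This contradicts (5), and hence a $j$-pair exists. □

## 7. THE NUMBER OF HIDDEN UNITS

Since cascade-correlation adds units until it succeeds, one would like to know how many may be needed when success is possible.

**THEOREM 7.1.** *Fix the step function or any sigmoid. There is no computable function $g$ such that every FRA $A$ of valence two which can be simulated can be simulated with at most $g(A)$ hidden units.*

*Proof.* An *idealized network* is given by (1), with $\sigma$ the step function or any strictly increasing function, together with a map $\Phi$ interpreting $\bar e$. This map need only be defined on the vectors to which it is applied in padded trees. There it must satisfy (i)–(iii) of Lemma 3.2, and it must be binary-valued in the step case. Call the network *separating* if padded $B$-trees of different values always have different hidden vectors.

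By Lemmas 3.2 and 3.3, a network simulating $A_{\mathcal D}$ gives a separating idealized network of the same size. The construction of a $k$-pair in Theorem 6.3 uses only the properties just listed. So if $\mathcal D$ has a finite tiling, no idealized network is separating.

Given $\mathcal D$ and $k$, we can decide whether a separating idealized network with $k$ units exists. In a padded tree, every downward path meets $\bar e$ or a leaf within five steps. By (iii), the number of hidden vectors which occur therefore has a computable bound. On padded trees the network is thus a finite automaton of computably bounded size, whose states are pairs of a label and a hidden vector.

List all transition tables within this bound. Whether a table distinguishes the two values is an emptiness problem for tree automata, and is decidable. Whether it arises from an idealized network is expressed by an existential sentence over the ordered field of reals. The unknowns are the weights and the vectors attached to the states, with the equalities among these vectors prescribed as part of the table. Properties (i)–(iii) are order conditions on the unknowns. The activation is applied to finitely many polynomial expressions in them. In the step case its values are determined by their signs. In the strictly increasing case, a suitable $\sigma$ exists exactly when the values are ordered in the same way as the arguments. Such sentences are decidable (Tarski, 1951).

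Now suppose that $g$ exists. Given a machine $M$, construct $\mathcal D$ by Lemma 2.1, and decide whether there is a separating idealized network with at most $g(A_{\mathcal D})$ units. If $M$ rejects, the answer is yes by Theorem 6.2. If $M$ accepts, it is no. This contradicts recursive inseparability. □

Limitations of cascade-correlation have traditionally been established by exhibiting forbidden patterns of transitions. For step units, no effective catalogue of such patterns can be complete.

**COROLLARY 7.2.** *The FRA which cannot be simulated by a cascade-correlation network with step units do not form a recursively enumerable set.*

*Proof.* A step network is itself a FRA. Its weights may be taken rational, since its behaviour is fixed by finitely many linear inequalities with integer coefficients. Equivalence of FRA is decidable, so the automata which can be simulated are recursively enumerable. By Theorem 6.1, their complement is not. □

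## 8. CONCLUSIONS

Whether cascade-correlation is adequate for a given finite-state task can be decided for sequences, but not for binary trees. When it is adequate, the number of units required cannot be bounded effectively in advance. Both facts concern representation, so they hold for every training algorithm.

The cause is that each unit weights its children in a fixed way. If the recursive weights may depend on the label, a cell can simply copy its side half, and Step 4 of Theorem 6.2 then yields a simulation of every $A_{\mathcal D}$. We do not know whether simulation is decidable for such gated cascades. Our proofs also leave open the cases of piecewise linear activations and of acceptance without a gap at the output.
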